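# When Is the Distance Zero? A Short Proof Linking Weisfeiler–Leman Refinement and Co-Optimal Transport on Combinatorial Complexes

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper proves that two distances between attributed combinatorial complexes vanish on exactly the pairs that the Combinatorial Complex Weisfeiler–Leman (CCWL) test cannot distinguish. One is a nested Wasserstein distance, and the other is a convex relaxation of co-optimal transport (Co-OT). We give a short, self-contained proof of this theorem in full generality. A summation-by-parts identity shows that if a zero-cost transport plan only matches cells with equal labels, then it still does so after the labels are refined. One induction then covers both the discrete CCWL colors and the measure-valued labels of the Wasserstein construction. The two refinements never have to be compared, and no auxiliary test is needed.

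## 1 Introduction

The CCWL test [1; 5] extends Weisfeiler–Leman (WL) color refinement to combinatorial complexes [10], and it bounds the expressivity of message-passing networks on them. The authors of [2] attach two distances to this test. Their CCWL distance adapts the WL distance of Chen et al. [6], and their convex Co-OT distance relaxes co-optimal transport [12]. Their main result [2, Proposition 4.2] is

$$D^{\mathrm{cvx}}_{\text{Co-OT}}(\mathcal X,\mathcal Y)=0\iff \mathcal X\equiv_{\mathrm{CCWL}}\mathcal Y\iff D_{\mathrm{CCWL}}(\mathcal X,\mathcal Y)=0 .$$

Their proof introduces an augmented CCWL test. It then compares that test separately with the original test, with the measure-valued labels, and with transport plans.

Another proof can be assembled from the graph literature. Tinhofer [14] and Ramana, Scheinerman and Ullman [11] showed that two graphs are WL-equivalent exactly when a doubly stochastic matrix intertwines their adjacency matrices. Sverdlov et al. [13] give a version with attributes. The simplest proofs we know [7; 8; 9] decompose a stochastic matrix into irreducible blocks and show, by a maximum principle, that the blocks form a stable partition. Baris [3] reduces four-channel refinement to WL on the incidence graph through two inductive simulations; see also [4; 15]. To reach the CCWL distance by this route, one must still adapt two arguments of [6]: that measures encode the same information as colors, and that augmenting the initial labels does not change the test.

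Both routes spend most of their effort translating one refinement process into another. Our proof avoids these translations, and its contributions are the following:

- *We apply one argument to both the colors and the measure-valued labels. This removes the augmented test, the correspondence between colors and measures, and the simulation by a separate run of WL.*
- *We obtain the harder direction of Tinhofer's theorem from a single identity (equation 4), with no block decomposition or maximum principle.*
- *We use only finite sums and matrices. No result from the cited works is assumed.*

Several ingredients come from earlier work. The observation that a four-channel round lies between one and two incidence rounds is the inductive step of [3, Theorem 4.1]. Storing counts to undo normalization is an idea of [6; 2], and building a plan from an averaging projection is classical [7]. Our identity combines the quadratic form of [2, Lemma D.5] with the commutation idea of [9, Lemma 3.15].

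## 2 Preliminaries

This section fixes notation for finite transport problems, complexes and labelings.

### 2.1 Transport between finitely supported measures

Let $\eta,\eta'$ be finitely supported probability measures, and let $\rho$ be a cost with values in $[0,\infty]$. Write

$$W_\rho(\eta,\eta'):=\min_{\pi}\sum_{z,z'}\pi(z,z')\rho(z,z'),$$

where $\pi$ ranges over couplings of $\eta,\eta'$ and $0\cdot\infty=0$. Call a cost *definite* if it vanishes exactly on the diagonal. If $\rho$ is definite, then so is $W_\rho$. Indeed, the zero-cost couplings are those supported on the diagonal, and one exists exactly when $\eta=\eta'$.

### 2.2 Combinatorial complexes and the CCWL test

An *attributed combinatorial complex* (ACC) $\mathcal X=(X,\mathrm{rk},c)$ has a set $X$ of cells. These are nonempty subsets of a finite nonempty vertex set, and they include all singletons. The rank $\mathrm{rk}:X\to\mathbb Z_{\ge0}$ is monotone under inclusion and zero on singletons, and $c$ assigns attributes to cells. Put $X_r:=\mathrm{rk}^{-1}(r)$ and $\boldsymbol n(\mathcal X):=(|X_r|)_{r\ge0}$.

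Throughout, we fix two ACCs $\mathcal X,\mathcal Y$ and set $V:=X\sqcup Y$. A cell $v\in V$ of rank $r$ has five *channels*, each taken within its own complex:

$$\begin{gathered}
\Omega_{id}(v)=\{v\},\qquad \Omega_B(v)=\{z\subset v:\mathrm{rk}(z)=r-1\},\qquad \Omega_C(v)=\{z\supset v:\mathrm{rk}(z)=r+1\},\\
\Omega_\downarrow(v)=\{(u,z):z\in\Omega_B(v),\ u\in\Omega_C(z)\},\qquad \Omega_\uparrow(v)=\{(u,z):z\in\Omega_C(v),\ u\in\Omega_B(z)\}.
\end{gathered}$$

The last two are the neighbor–mediator sets of [2]. As there, $u=v$ is allowed.

A *labeling* is any map $h$ defined on $V$, and its nonempty fibers are its *classes*. We write $h[U]$ for the multiset of values of $h$ on $U$, applying $h$ coordinatewise to pairs. We call $h$ *balanced* if $h[X]=h[Y]$. We say that $h$ *determines* $g$, written $g\preceq h$, if $h(u)=h(v)$ implies $g(u)=g(v)$.

**Definition 2.1 (CCWL).** *Let $\chi_0:=(c,\mathrm{rk})$ and $\chi_{t+1}(v):=(\chi_t[\Omega_a(v)])_a$, where $a$ runs over the five channels. Then $\mathcal X\equiv_{\mathrm{CCWL}}\mathcal Y$ means that every $\chi_t$ is balanced.*

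## 3 CCWL distance

We recall the construction of [2] and then state the property that its labels share with the CCWL colors.

### 3.1 Measure-valued labels

Fix positive channel weights $\alpha_a$ summing to one, positive rank weights $w_r$, and a null cost $M>0$. The *augmented initial attribute* of a cell is

$$q_0(v):=\big(c(v),\ \mathrm{rk}(v),\ (|\Omega_a(v)|)_{a\ne id},\ \boldsymbol n\big),$$

where $\boldsymbol n$ is the rank-count sequence of the complex containing $v$. These tuples lie in a common space with a bounded metric $d_0$.

Let $\nu_{a,t}(v)$ be the empirical distribution of $q_t[\Omega_a(v)]$, or the point mass at a null symbol $\perp_a$ if the channel is empty. The next label is the channel-tagged mixture

$$q_{t+1}(v):=\sum_a\alpha_a\,\delta_a\otimes\nu_{a,t}(v).$$

These labels are compared by $d_{t+1}:=W_{\rho_t}$, where $\rho_t$ is infinite between different tags. Within a tag, $\rho_t$ equals $d_t$ on single labels and the mean of the two coordinate costs on pairs. The symbol $\perp_a$ has cost $0$ to itself and cost $M$ to every other point with its tag.

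**Definition 3.1 (CCWL distance, [2]).** *Let $\mu_{\mathcal X}$ be the probability measure on $X$ that gives a rank-$r$ cell mass proportional to $w_r/|X_r|$, and define $\mu_{\mathcal Y}$ likewise. Set*

$$D_{\mathrm{CCWL}}(\mathcal X,\mathcal Y):=\sup_{t\ge0}W_{d_t}\big((q_t)_\#\mu_{\mathcal X},\,(q_t)_\#\mu_{\mathcal Y}\big).$$

In [2], these objects sit inside spaces of Borel measures. The definition evaluates only finitely supported measures, so the value of the distance is the same.

### 3.2 One round of refinement

The *incidence graph* on $V$ joins $v$ to the cells of $N(v):=\Omega_B(v)\cup\Omega_C(v)$. Its adjacency matrix $A=\mathrm{diag}(A_X,A_Y)$ is symmetric. For any labeling $h$, define

$$\Phi h(v):=\big(h(v),\,h[N(v)]\big).$$

The multiplicities in $h[N(v)]$ are the numbers $(A\mathbf 1_K)(v)$, where $K$ runs over the classes of $h$.

**Proposition 3.2 (One round).** *Let $(h_t)$ be either $(\chi_t)$ or $(q_t)$. For every $t\ge0$,*

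$$h_t\preceq\Phi h_t\preceq h_{t+1}\preceq\Phi^2h_t. \tag{1}$$

The proof is in Appendix A.1.

## 4 Relation with Co-Optimal Transport

We now recall the second distance and state the main result.

### 4.1 Convex Co-OT

For this definition only, an empty rank is replaced by one null cell with no incidences. Let $n_r^{\mathcal X}$ be the resulting size of rank $r$, and let $I_r^{\mathcal X}$ be the binary inclusion matrix between ranks $r-1$ and $r$. Use the same notation for $\mathcal Y$. The attribute cost at rank $r$ is $C_r(x,y):=d_0(q_0(x),q_0(y))$ for real cells. It is $M$ if exactly one cell is null, and $0$ if both are.

**Definition 4.1 (Convex Co-OT, [2]).** *Fix positive weights $\beta_r,\tau_r$. For couplings $\pi_r$ of the uniform measures on the rank-$r$ cells of $\mathcal X$ and $\mathcal Y$, put*

$$R_r^\downarrow:=\frac{I_r^{\mathcal X}\pi_r}{n_{r-1}^{\mathcal X}}-\frac{\pi_{r-1}I_r^{\mathcal Y}}{n_r^{\mathcal Y}},\qquad R_r^\uparrow:=\frac{(I_r^{\mathcal X})^\top\pi_{r-1}}{n_r^{\mathcal X}}-\frac{\pi_r(I_r^{\mathcal Y})^\top}{n_{r-1}^{\mathcal Y}}.$$

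*With $\|\cdot\|_1$ the entrywise norm, set*

$$D^{\mathrm{cvx}}_{\text{Co-OT}}(\mathcal X,\mathcal Y):=\min_{(\pi_r)}\Big\{\sum_{r\ge0}\beta_r\langle C_r,\pi_r\rangle+\sum_{r\ge1}\frac{\tau_r}{2}\big(\|R_r^\downarrow\|_1+\|R_r^\uparrow\|_1\big)\Big\}.$$

Only finitely many ranks contribute, so the minimum is attained by compactness.

### 4.2 The common zero set

A *fractional isomorphism* is a doubly stochastic matrix $S\in\mathbb R^{X\times Y}$ with $A_XS=SA_Y$. A nonnegative matrix $S$ *respects* a labeling $h$ if $S(x,y)>0$ implies $h(x)=h(y)$. It then respects every $g\preceq h$ as well. The following is a one-step form of Tinhofer's theorem.

**Proposition 4.2 (Plans and labelings).** *Let $h$ be a labeling.*

1. *If a fractional isomorphism $S$ respects $h$, then $h$ is balanced and $S$ respects $\Phi h$.*
2. *If $h$ is balanced and $\Phi h\preceq h$, then some fractional isomorphism respects $h$.*

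Together with Proposition 3.2, this gives the main theorem of [2].

**Proposition 4.3 (Common zero set).** *For all finite nonempty ACCs $\mathcal X,\mathcal Y$,*

$$D^{\mathrm{cvx}}_{\text{Co-OT}}(\mathcal X,\mathcal Y)=0\iff \mathcal X\equiv_{\mathrm{CCWL}}\mathcal Y\iff D_{\mathrm{CCWL}}(\mathcal X,\mathcal Y)=0 .$$

The complexes may differ in size and in their occupied ranks. The proofs are in Appendices A.2 and A.3.

## 5 Conclusion

Each of the three conditions in Proposition 4.3 says that some fractional isomorphism of the incidence graphs respects the initial attributes. Such a plan respects every later label because it is compatible with the single operation $\Phi$. It therefore makes no difference whether a round records multisets or probability measures.

## AI use statement

This note was written by an AI system. Its proofs have not been machine-checked.

## Appendix

## A Proofs

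### A.1 One round (Proposition 3.2)

*Proof.* The first relation is immediate. Through its identity channel, $h_{t+1}$ determines $h_t$, so every $h_t$ determines $h_0$ and the rank.

For the second relation, it suffices to recover $h_t[\Omega_B(v)]$ and $h_t[\Omega_C(v)]$ from $h_{t+1}(v)$. The color $\chi_{t+1}(v)$ lists these multisets. The measure $q_{t+1}(v)$ gives their empirical distributions, and their sizes are stored in $q_0(v)$.

For the third, $\Phi^2h_t(v)$ gives $h_t(v)$ and the multiset of pairs $(h_t(z),h_t[N(z)])$ over $z\in N(v)$. It therefore gives the label sequences, with multiplicity, of all walks of length at most two from $v$. If $v$ has rank $r$, its five channels correspond to the walks with rank sequences

$$(r),\quad(r,r-1),\quad(r,r+1),\quad(r,r-1,r),\quad(r,r+1,r).$$

Labels determine ranks, so we obtain all five multisets $h_t[\Omega_a(v)]$. In both cases, $h_{t+1}(v)$ is a function of these. □

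### A.2 Plans and labelings (Proposition 4.2)

*Proof of part 1.* Since $S$ is doubly stochastic, all $f,g\in\mathbb R^V$ satisfy

$$\sum_{x\in X,\,y\in Y}S(x,y)\big(f(x)-f(y)\big)=\sum_{x\in X}f(x)-\sum_{y\in Y}f(y) \tag{2}$$

and

$$\sum_{x,y}S(x,y)\big(f(x)-f(y)\big)\big(g(x)-g(y)\big)=f^\top\Delta g,\qquad \Delta:=\begin{pmatrix}\mathrm{Id}&-S\\-S^\top&\mathrm{Id}\end{pmatrix}. \tag{3}$$

The equation $A_XS=SA_Y$ and its transpose say that $A\Delta=\Delta A$. Hence $(Af)^\top\Delta(Af)=f^\top\Delta(A^2f)$, that is,

$$\sum_{x,y}S(x,y)\big(Af(x)-Af(y)\big)^2=\sum_{x,y}S(x,y)\big(f(x)-f(y)\big)\big(A^2f(x)-A^2f(y)\big). \tag{4}$$

Take $f=\mathbf 1_K$ for any class $K$ of $h$. Since $S$ respects $h$, every product $S(x,y)(f(x)-f(y))$ is zero. Equation 2 gives $|K\cap X|=|K\cap Y|$, so $h$ is balanced. Equation 4 gives $A\mathbf 1_K(x)=A\mathbf 1_K(y)$ whenever $S(x,y)>0$, so $S$ respects $\Phi h$. □

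*Proof of part 2.* Let $P$ be the orthogonal projection of $\mathbb R^V$ onto the functions that are constant on each class of $h$. Thus $P(u,v)=1/|K|$ if $u,v$ lie in the same class $K$, and $P(u,v)=0$ otherwise. Since $\Phi h\preceq h$, every $A\mathbf 1_K$ is constant on classes, so $AP=PAP$. The right side is symmetric, so $AP=PA$.

Let $S$ be twice the $X\times Y$ block of $P$. Then $A_XS=SA_Y$, and $S$ respects $h$. Each class has half of its cells in $X$ and half in $Y$, so $S$ is doubly stochastic. □

### A.3 The common zero set (Proposition 4.3)

*Proof.* Suppose first that $\boldsymbol n(\mathcal X)\ne\boldsymbol n(\mathcal Y)$. Then $\chi_0$ is unbalanced, and $d_0(q_0(x),q_0(y))>0$ for all $x\in X$, $y\in Y$. The depth-zero term of $D_{\mathrm{CCWL}}$ and the rank-zero attribute cost of convex Co-OT are thus positive, so all three conditions fail. From now on, assume $|X_r|=|Y_r|=:n_r$ for all $r$.

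**Reading off the zero sets.** The cost $d_0$ is definite. If $d_t$ is definite, then so is $\rho_t$, and so is $d_{t+1}$ by Section 2.1. Hence $D_{\mathrm{CCWL}}=0$ exactly when $(q_t)_\#\mu_{\mathcal X}=(q_t)_\#\mu_{\mathcal Y}$ for all $t$. Cells with the same $q_t$-label have the same rank, and therefore the same positive mass in either complex. So

$$D_{\mathrm{CCWL}}(\mathcal X,\mathcal Y)=0\iff\text{every }q_t\text{ is balanced}. \tag{5}$$

For convex Co-OT, an empty rank is empty in both complexes, and all costs and residuals involving it vanish. On the occupied ranks, $S:=\bigoplus_r n_r\pi_r$ identifies coupling families with the doubly stochastic matrices that respect rank. The attribute cost vanishes exactly when $S$ respects $q_0$. The $(r-1,r)$ and $(r,r-1)$ blocks of $A_XS-SA_Y$ are $n_{r-1}n_rR_r^\downarrow$ and $n_{r-1}n_rR_r^\uparrow$, and its other blocks are zero. Since $q_0$ determines rank,

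$$D^{\mathrm{cvx}}_{\text{Co-OT}}(\mathcal X,\mathcal Y)=0\iff\text{some fractional isomorphism respects }q_0. \tag{6}$$

**One argument for both refinements.** Let $(h_t)$ be either $(\chi_t)$ or $(q_t)$. By Definition 2.1 and equations 5 and 6, it remains to prove

$$\text{some fractional isomorphism respects }q_0\iff\text{every }h_t\text{ is balanced}.$$

In both cases $h_0\preceq q_0\preceq h_1$. For $(q_t)$ this follows from equation 1. For $(\chi_t)$, note that $\chi_0$ is part of $q_0$, that $\chi_1(v)$ gives the attribute, rank and channel sizes of $v$, and that $\boldsymbol n$ is constant on $V$.

Suppose a fractional isomorphism $S$ respects $q_0$, and hence $h_0$. If $S$ respects $h_t$, then it respects $\Phi^2h_t$ by two applications of Proposition 4.2(1), and so it respects $h_{t+1}$ by equation 1. Thus $S$ respects every $h_t$, and Proposition 4.2(1) shows that every $h_t$ is balanced.

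Conversely, suppose every $h_t$ is balanced. These labelings successively refine a partition of the finite set $V$, so $h_{T+1}\preceq h_T$ for some $T\ge1$. Equation 1 gives $\Phi h_T\preceq h_T$. By Proposition 4.2(2), some fractional isomorphism respects $h_T$. It also respects $q_0$, because $q_0\preceq h_1\preceq h_T$. □

**Remark A.1 (Zero adjacency weights).** Positivity of the channel weights was used only in Appendix A.1, to read the identity, boundary and coboundary channels from $q_{t+1}(v)$. Proposition 4.3 therefore remains true when $\alpha_\downarrow$, $\alpha_\uparrow$, or both are zero. Zero weights are left untreated in [2, Remark C.7].

**Remark A.2 (Comparison with the original proof).** Four components of the proof in [2] are not needed here: the channel decomposition of $d_t$ (its Proposition C.1), the Polish-space induction (its Appendix C.3), the cellwise correspondence (its Lemma C.3), and the two depth comparisons for the augmented test (its Lemma C.5). Equations 1 and 4 replace its support-rigidity lemma and its separate matrix computations for the unary and pair channels.
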